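# The Limits of Randomization for Measuring Sequential Bias: Sharp Lower Bounds When the Number of Jobs Is Random

Claude

*Autonomous unpublished manuscript*

## Abstract

David, Cochran and Zayas-Cabán measure sequential bias by the effect of one job's decision on the outcome $\ell$ jobs later, given that the later job exists. Their estimator needs one of two working models to be correct. We determine how far randomization can replace this requirement. We consider fair-coin decisions, binary outcomes and the pooled lag effect given the pre-decision history, with no smoothness assumptions. When decisions can affect the number of jobs, the minimax error need not vanish as panels accumulate. For any panel-size law with finite variance, we identify the largest effect that stopping alone can imitate, and we find the exact limiting error at lag one. Now suppose a panel has $m$ lagged pairs on average, and its size has standard deviation $s\gg\ell$ and point probabilities $O(1/s)$. The limiting error is then asymptotic to $\ell/m$ at short lags and to $\sqrt{2\ell\log(s/\ell)}/m$ at long lags. An Erdős–Rényi formula joins the two regimes. For Poisson panel sizes, the same error persists without any covariates until the number of panels reaches $4^{(1+o(1))m}$. Under uniform overlap, this threshold is sharp.

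## 1 Introduction

In a service system, the decision made for one job may change what happens to later jobs. David et al. (2023) call this *sequential bias* and quantify it by lag effects. Their data consist of independent panels, such as days in an emergency department, each with a random number $K$ of jobs. They identify the lag effects, give a doubly robust estimator and derive an efficient score.

A natural way to improve these results is to remove the working models by running an experiment. When $K$ is fixed, known assignment probabilities give model-free root-$n$ estimation. David et al. (2023, Section 4.2) likewise remark that their assignment models become exact under known randomization. However, those models condition on the existence of the future job. If decisions influence when a panel ends, they involve the unknown stopping mechanism.

Two features make the resulting loss hard to quantify. First, at most $\ell$ decisions in a panel lack a future job, but one stopping event must serve many overlapping lagged pairs. Counting missing pairs can therefore greatly overstate the loss. Second, the analyst sees whole trajectories. A lower bound must conceal the stopping mechanism from every statistic of those trajectories.

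We address both for fair-coin decisions, binary outcomes and the pooled effect given the pre-decision history. There are three main results.

1. For every law of $K$ with finite variance, the largest effect that stopping can imitate is given exactly by an optimal stopping problem for coin tosses (Theorem 1).
2. For dispersed laws of $K$, we find the limiting minimax error with its leading constant, at every lag that is small relative to the spread of $K$ (Theorem 2). Adapting the randomization to past decisions and outcomes cannot lower it.
3. For such laws, with finitely many covariate values, uniform overlap and $n\gg\mathbb E K^2$, we find how this error decays with the number $n$ of panels (Theorem 3).

Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the results, with the longer proofs in the Appendix. Section 5 evaluates them for specific panel-size laws, and Section 6 concludes.

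## 2 Literature Review

### 2.1 Lagged Effects in Sequential Experiments

Boruvka et al. (2018) estimate lagged effects in micro-randomized trials. Shi and Dempsey (2023) and Cheng et al. (2026) allow flexible nuisance estimation, and the latter prove consistency for arbitrary outcome models when the randomization probabilities are known. These works fix the number of decisions. Our bounds show that such robustness does not extend uniformly to the lag effects of David et al. (2023).

Conditioning on a job's existence resembles truncation by death (Zhang and Rubin, 2003; Lee, 2009). The bounds in that literature concern unidentified effects, whereas our target is identified. The obstruction also differs from the streak-selection bias of Miller and Sanjurjo (2018), which is a property of a particular estimator.

### 2.2 Limits of Estimation Without Smoothness

The closest lower bound is due to Robins and Ritov (1997). They show that an unknown, arbitrarily rough propensity score prevents uniformly consistent estimation, while a known one permits it; see also Aronow et al. (2021). Lemma 2 is a version of their device of hiding a variable in a fine partition. That device already suggests a qualitative failure in our setting. Our contribution is its sharp size and its dependence on the lag, the panel-size law and the sample size.

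For a single decision with many discrete covariate values, Zeng et al. (2024) prove a lower bound by moment matching, in the tradition of Wu and Yang (2016). Tan and Syrgkanis (2026) report a matching upper bound. These results determine rates up to constants. Theorem 3 also matches moments, but it retains the leading constant and keeps every decision a fair coin.

### 2.3 Stopping With Foresight

The time $K-\ell$ looks $\ell$ steps ahead. Related problems are studied by Holroyd et al. (2014) and Ernst et al. (2017), and stopping with a prescribed law by Bayraktar and Miller (2019). Our constant has the form found by Erdős and Rényi (1970) and Csörgő and Révész (1979) for the largest increments of random walks and Brownian motion. Our upper bound uses a standard entropy bound on selection bias, as in Russo and Zou (2016).

## 3 Causal Framework

### 3.1 Notation

We use the following notation:

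- $\nu_k=\mathbb P(K=k)$ for the law of $K\ge1$, with $\nu_{\max}=\max_k\nu_k$.
- $s$ for the standard deviation of $K$.
- $m=\mathbb E(K-\ell)_+$ for the mean number of lagged pairs in a panel.
- $\mathbb E_n$ for the average over $n$ independent panels.
- $e_n=\sqrt{\mathbb EK^2/n}\,/m$ for a bound on sampling error.

Throughout, $\ell\ge1$, $\mathbb EK^2<\infty$ and $m>0$. A *fair sign* is uniform on $\{-1,1\}$.

### 3.2 Setting

Job $k\le K$ has covariates $X_k$, a decision $A_k\in\{0,1\}$ and an outcome $Y_k\in\{0,1\}$. Write
$$\varepsilon_k=2A_k-1,\qquad Z_k=2Y_k-1,\qquad R_k=(X_{1:k},A_{1:k-1},Y_{1:k-1}).$$
A *system* is a probability law for a panel. Every system fits the causal model of David et al. (2023): let job $k$ occur at time $k$, and use the successive conditional laws as kernels.

**Assumption 1 (Randomization).** On $\{K\ge k\}$, $\mathbb P(A_k=1\mid R_k)=1/2$.

### 3.3 Lag Effect

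On $\{K\ge k\}$, define
$$\pi_{k,a}=\mathbb P(K\ge k+\ell\mid R_k,A_k=a),\qquad \mu_{k,a}=\mathbb E[Z_{k+\ell}\mid R_k,A_k=a,K\ge k+\ell].$$

**Assumption 2 (Positivity).** Almost surely on $\{K\ge k+\ell\}$, the ratio $\pi_{k,1}/(\pi_{k,0}+\pi_{k,1})$ lies in $(0,1)$.

This ratio is $\mathbb P(A_k=1\mid R_k,K\ge k+\ell)$. We say that a system has *overlap* $\kappa$ if the ratio lies in $[\kappa,1-\kappa]$.

By Lemma 1 of David et al. (2023), the lag effect on $Y$ is $\zeta_k=(\mu_{k,1}-\mu_{k,0})/2$. Our target is
$$\beta=\frac1m\sum_{k\ge1}\theta_k,\qquad \theta_k=\mathbb E\big[\zeta_k\mathbf 1\{K\ge k+\ell\}\big].$$
This is the limit in their double robustness theorem when there are no moderators.

A system is *null* if every $\zeta_k$ vanishes. It is *exogenous* if $\pi_{k,0}=\pi_{k,1}$ for every $k$.

Let $\mathcal M$ contain the systems with panel-size law $\nu$ that satisfy Assumptions 1 and 2. Let $\mathcal M_\kappa$ contain those with overlap $\kappa$. Let $\mathcal M_{\kappa,d}$ further restrict covariates to $\{1,\dots,d\}$, so that $d=1$ means no covariates. The minimax error over a class $\mathcal C$ is
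$$r_n(\mathcal C)=\inf_{\hat\beta}\sup_{P\in\mathcal C}\mathbb E_P|\hat\beta-\beta(P)|.$$
Estimators may use $\nu$.

### 3.4 A Stopping Problem

**Definition 1 (Stopping value).** For an integer $t\ge0$, let
$$D_t=\sup\ \mathbb E\sum_{k>t}\eta_k\mathbf 1\{k\le K<k+\ell\}.$$
The supremum is over filtrations $(\mathcal G_k)$, adapted fair signs $\eta_k$ independent of $\mathcal G_{k-1}$, and stopping times $K$ with law $\nu$. Put $\delta=D_0/m$.

Thus $D_0$ is the best expected sum of the last $\ell$ tosses for a player whose stopping time must have law $\nu$.

## 4 Estimation

### 4.1 A Model-Free Estimator

Let
$$U_t=\sum_{t<k\le K-\ell}\varepsilon_kZ_{k+\ell},\qquad \hat\beta_n=\mathbb E_n[U_0]/m .$$
Since $|U_0|\le K$, the standard deviation of $\hat\beta_n$ is at most $e_n$.

**Lemma 1 (Bias).** For every system in $\mathcal M$,
$$\Big|\mathbb EU_t-\sum_{k>t}\theta_k\Big|\le\frac12\sum_{k>t}\mathbb E\big[|\pi_{k,1}-\pi_{k,0}|\mathbf 1\{K\ge k\}\big]\le D_t .$$

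**Proof.** Condition on $R_k$ and $K\ge k$, and drop the index $k$. The conditional mean of $\varepsilon_kZ_{k+\ell}\mathbf 1\{K\ge k+\ell\}$ is
$$\frac{\pi_1\mu_1-\pi_0\mu_0}{2}=\frac{\pi_0+\pi_1}{2}\,\zeta+\frac{\pi_1-\pi_0}{2}\cdot\frac{\mu_0+\mu_1}{2}.\tag{1}$$
The first term integrates to $\theta_k$, and $|\mu_a|\le1$. This gives the first inequality.

For $k\le K$, let $\eta_k=\varepsilon_k$ if $\pi_{k,0}\ge\pi_{k,1}$, and $\eta_k=-\varepsilon_k$ otherwise. Use fresh fair signs after $K$. Let $\mathcal G_k$ contain $\eta_{1:k}$ and everything observed before decision $k+1$, including whether that job exists. These choices are admissible in Definition 1. On $\{K\ge k\}$,
$$\mathbb E[\eta_k\mathbf 1\{K<k+\ell\}\mid R_k]=|\pi_{k,1}-\pi_{k,0}|/2.$$
Summing gives the second inequality. ∎

### 4.2 Masking

Suppose that under $P\in\mathcal M$ each $X_k$ is drawn uniformly from $[0,1]$, independently of the past. The *masked system* $P^\circ$ runs $P$ and then overwrites all covariates with independent uniforms.

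**Lemma 2 (Masking).** For every bounded statistic $T$ of $n$ panels, $\mathbb E_{P^\circ}T\le\sup_{P'}\mathbb E_{P'}T$. Here $P'$ ranges over systems in $\mathcal M$ that have the same $\beta$ and overlap as $P$, and are null if $P$ is.

**Proof.** For $v\in[0,1]^N$, put $\phi_v(x)=Nx+v_{\lceil Nx\rceil}\bmod 1$. Let $P_v$ record a uniform $X_k$ but pass $\phi_v(X_k)$ to the kernels of $P$. The variable $\phi_v(X_k)$ is uniform and independent of the cell $\lceil NX_k\rceil$, and the two together determine $X_k$. Hence $P_v$ is $P$ with an added irrelevant covariate, and is an eligible $P'$.

Draw $v$ uniformly, and draw the first $k_0$ covariates of every panel in advance. If they occupy distinct cells, their images under $\phi_v$ are conditionally independent uniforms. The mixture of the $n$-panel laws is therefore within
$$(nk_0)^2/N+n\,\mathbb P(K>k_0)$$
of $(P^\circ)^{\otimes n}$ in total variation. Let $N\to\infty$ and then $k_0\to\infty$. ∎

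Estimators may be truncated to $[-1,1]$. Consequently, if two systems with effects $b$ and $-b$ share a masked system, every estimator has worst-case error at least
$$\tfrac12\,\mathbb E_{P^\circ}\big[|\hat\beta-b|+|\hat\beta+b|\big]\ge b.\tag{2}$$

**Example 1.** Take $\ell=1$, $0<h<1/2$ and $\omega\in\{-1,1\}$. Let $\sigma_k=\operatorname{sign}(X_k-1/2)$. After job $k$, stop with probability $h(1+\sigma_k\varepsilon_k)$. If the panel continues, set $Z_{k+1}=\omega\sigma_k$ with probability $1-h$, and $Z_{k+1}=\omega\varepsilon_k$ otherwise.

The lag effect is the constant $\omega h$. Averaging over $\sigma_k$ gives
$$\mathbb E[Z_{k+1}\mathbf 1\{K>k\}\mid \varepsilon_k,K\ge k]=\omega\{-(1-h)h\varepsilon_k+h(1-h)\varepsilon_k\}=0 .$$
For both values of $\omega$, the masked outcomes are thus independent coin tosses. Hence $r_n(\mathcal M)\ge h$ for all $n$, although decisions are randomized and the effect is constant.

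### 4.3 Effects That Stopping Can Imitate

**Theorem 1 (Exact imitation threshold).** Fix $\nu$, $\ell$ and $b>0$. Consider testing the null systems in $\mathcal M$ against the exogenous systems in $\mathcal M$ with $\beta\ge b$.

(a) If $b>\delta$, some test has both error probabilities at most $4e_n^2/(b-\delta)^2$.

(b) If $b<\delta$, there is one alternative at which no test, at any sample size, has power above its size.

Moreover, $\delta/2\le r_n(\mathcal M)\le\delta+e_n$ for every $n$.

**Proof.** By Lemma 1, the bias of $\hat\beta_n$ is at most $\delta$, and it is zero for exogenous systems. This gives the upper bound on $r_n$. For (a), reject when $\hat\beta_n>(b+\delta)/2$ and apply Chebyshev's inequality.

For (b), choose $(\eta,K)$ in Definition 1 with $t=0$ and value above $mb$. With a small probability, replace $K$ by an independent copy, keeping the value above $mb$. The hazards
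$$f_k(\eta_{1:k})=\mathbb P(K=k\mid K\ge k,\eta_{1:k})$$
are now below one whenever $\mathbb P(K>k)>0$. Applying them to independent fair signs reproduces the law of $(K,\eta_{1:K})$.

Define $P$ with uniform covariates, $\sigma_k=\operatorname{sign}(X_k-1/2)$ and $\eta_k=\sigma_k\varepsilon_k$. Stop after job $k$ with probability $f_k(\eta_{1:k})$. Let $Z_{1:\ell}$ be independent fair signs and let $Z_{k+\ell}=-\sigma_k$. This system has panel-size law $\nu$, satisfies positivity and is null.

Under $P^\circ$, the pair $(K,\eta)$ is independent of the decisions, and $Z_{k+\ell}=-\varepsilon_k\eta_k$. So $P^\circ$ is an exogenous member of $\mathcal M$. Lemma 1 and Wald's identity give
$$m\beta(P^\circ)=-\mathbb E\sum_{k\le K-\ell}\eta_k=\mathbb E\sum_{k\ge1}\eta_k\mathbf 1\{k\le K<k+\ell\}>mb .$$
Applying Lemma 2 to a test proves (b). The same lemma shows that the worst-case error of any estimator is at least
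$$\max\big\{\mathbb E_{P^\circ}|\hat\beta|,\ \mathbb E_{P^\circ}|\hat\beta-\beta(P^\circ)|\big\}\ge b/2.$$
Let $b\uparrow\delta$. ∎

In the null systems used here, decisions do not enter the outcome equations at all. They affect only when the panel ends.

### 4.4 Minimax Error

Theorem 1 determines the limiting error within a factor of two. At lag one we can remove this factor for every $\nu$.

**Proposition 1 (Lag one).** Let $\ell=1$ and
$$\Lambda=\frac1m\sum_{k\ge1}\min\Big\{\nu_k,\ \tfrac12\mathbb P(K>k)\Big\}.$$
Then $\Lambda\le r_n(\mathcal M)\le\Lambda+e_n$ for every $n$. Further, consider the system in which covariates are uniform, decisions and outcomes are fair coins, and all of these and $K$ are independent. Under it, any interval with coverage $1-\alpha$ throughout $\mathcal M$ has length at least $2\Lambda$ with probability at least $1-2\alpha$.

The proof is in Appendix A. For general lags, we take limits along a sequence of pairs $(\nu,\ell)$.

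**Assumption 3 (Dispersed panel sizes).** Along the sequence, $s/\ell\to\infty$ and $s\nu_{\max}$ stays bounded.

Geometric, shifted Poisson and discrete uniform laws qualify whenever $\ell=o(s)$. Define
$$I(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y),$$
$$\Psi_\ell(u)=\ell\max\{y\in[0,1]:\ell I(y)\le u\},\qquad \Delta=\frac{\Psi_\ell(\log(s/\ell))}{m}.$$

**Theorem 2 (Sharp minimax error).** Under Assumption 3, $\delta/\Delta\to1$. For every fixed $\kappa\in(0,1/2)$, uniformly in $n$,
$$(1-o(1))\Delta\le r_n(\mathcal M_\kappa)\le r_n(\mathcal M)\le(1+o(1))\Delta+e_n .$$
The lower bound for $\mathcal M$ also holds if the fair coin is replaced by any known rule that assigns $A_k=1$ with a probability in $(0,1)$ determined by earlier decisions and outcomes.

The proof is in Appendices B and C. Since $I(1)=\log2$ and $I(y)\sim y^2/2$ near zero,
$$\Delta=\frac{\ell}{m}\quad\text{if }\ell\le\log_2\frac s\ell,\qquad\qquad \Delta\sim\frac{\sqrt{2\ell\log(s/\ell)}}{m}\quad\text{if }\ell\gg\log\frac s\ell .$$
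At short lags, a panel can wait until all of its last $\ell$ decisions match a concealed pattern. At long lags it cannot wait that long, and only a moderate deviation is available. The upper bound is attained by $\hat\beta_n$. No method of learning the nuisance functions can therefore improve its limiting worst-case error to first order.

### 4.5 Systems With Few Covariates

Masking uses rough functions of a continuous covariate. The next result shows that the history of decisions and outcomes can play the same role.

**Theorem 3 (Number of panels).** Suppose Assumption 3 holds and $n/\mathbb EK^2\to\infty$. Fix $d\ge1$, $\kappa\in(0,1/2)$ and $\gamma\in(0,1)$. With $\tau=\log n/\log(4d)$,
$$\mathbb P\big(K>(1+\gamma)\tau\big)-o(1)\ \le\ \frac{r_n(\mathcal M_{\kappa,d})}{\Delta}\ \le\ \mathbb P\big(K>(1-\gamma)\tau\big)+o(1).$$

The proof is in Appendix D. Each job has $4d$ possible records, so $n$ panels permit full adjustment for about the first $\tau$ jobs. To first order, panels that end later contribute as much error as they would with a continuous covariate.

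## 5 Case Study

We first apply Theorem 3, under its assumptions, to two panel-size laws.

If $K$ is geometric, letting $\gamma\downarrow0$ gives
$$r_n(\mathcal M_{\kappa,d})=\Delta\,\big(n^{-1/(m\log 4d)}+o(1)\big).$$
Halving the error thus takes exponentially many panels in $m$.

If $K-1$ is Poisson, then $K/m\to1$ in probability and the transition is abrupt. For any fixed $\gamma\in(0,1)$, the ratio $r_n/\Delta$ tends to one when $n\le(4d)^{(1-\gamma)m}$. It tends to zero when $n\ge(4d)^{(1+\gamma)m}$.

For a numerical scale, David et al. (2023) analyze 27,831 encounters over 695 calendar days, or about 40 per day. Take $\ell=1$ and a geometric law with $m=39$. Proposition 1 gives exactly $\Lambda=1/39$, about 2.6 percentage points. A 95% interval valid throughout $\mathcal M$ must then be more than 5.1 points wide with probability at least 0.9 on pure noise, however many days are observed.

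Their interval for the effect on admission is 3.5 points wide. This comparison does not show that their interval is wrong, since it rests on working models. It shows that at this panel-size law such precision requires assumptions beyond randomization.

## 6 Conclusion

When decisions can affect the number of jobs, randomization does not make pooled lag effects uniformly estimable. We found the exact threshold for imitating an effect, the exact limiting error at lag one, and the leading constant at general lags for dispersed panel sizes. The pointwise theorems of David et al. (2023) are unaffected. Our results measure the cost of dropping their working models.

There are several limitations. We treated binary outcomes, the pooled effect and the smallest permitted conditioning set. For $\ell\ge2$ and arbitrary $\nu$, the limiting error is determined only within a factor of two. The least favorable systems are adversarial, and structural knowledge may exclude them. In particular, an experimenter who fixes the number of jobs in advance makes the system exogenous, and $\hat\beta_n$ is then unbiased.

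# Appendix

## A Proof of the Lag-One Formula (Proposition 1)

**Step 1: Upper bound.** Use the estimator
$$\frac1m\,\mathbb E_n\sum_{k<K}c_k\varepsilon_kZ_{k+1},$$
where $c_k=1$ if $\nu_k\le\mathbb P(K>k)/2$, and $c_k=1/2$ otherwise. Its standard deviation is at most $e_n$.

If $c_k=1$, Equation (1) bounds the conditional bias of term $k$ by
$$|\pi_1-\pi_0|/2\le1-(\pi_0+\pi_1)/2.$$
The right side integrates to $\nu_k$.

If $c_k=1/2$, the conditional bias is $(\pi_1\mu_0-\pi_0\mu_1)/4$. Its absolute value is at most $(\pi_0+\pi_1)/4$, which integrates to $\mathbb P(K>k)/2$. The estimator's bias is therefore at most $\Lambda$.

**Step 2: Lower bound.** Fix $q\in(0,1)$ and $\omega\in\{-1,1\}$. Put
$$h_k=\nu_k/\mathbb P(K\ge k),\qquad a_k=\min\{h_k,(1-h_k)/2\}.$$
Let $Z_1$ be a fair sign. Use the uniform covariate $X_k$ to generate a fair sign $\sigma_k$ and, independently, one of three types.

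- With probability $2a_k$, the panel continues with probability $(1-q\sigma_k\varepsilon_k)/2$, and then $Z_{k+1}=\omega\sigma_k$.
- With probability $1-h_k-a_k$, the panel continues, and $Z_{k+1}$ has mean $\omega\varepsilon_kqa_k/(1-h_k-a_k)$. This mean is valid because $1-h_k-a_k\ge a_k$.
- With probability $h_k-a_k$, the panel stops.

The continuation probability is $1-h_k$, and positivity holds. Only the second type has a nonzero lag effect. Thus $\theta_k=\omega qa_k\mathbb P(K\ge k)$ and $\beta=\omega q\Lambda$.

Given the masked past, $K\ge k$ and $\varepsilon_k$, the continuation probability is still $1-h_k$. The mean of $Z_{k+1}\mathbf 1\{K>k\}$ is
$$-\omega qa_k\varepsilon_k+\omega qa_k\varepsilon_k=0.$$
Both masked systems therefore equal the system described in the proposition. Equation (2) gives $r_n(\mathcal M)\ge q\Lambda$.

By Lemma 2, under that system an interval with the stated coverage misses each of $\pm q\Lambda$ with probability at most $\alpha$. Letting $q\uparrow1$ proves both claims. ∎

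## B Two Lemmas on Coin Tosses

Put $u_0=\log(s/\ell)$ and $\Psi_0=0$. Since $I$ is the convex conjugate of $\log\cosh$,
$$\Psi_\ell(u)=\inf_{\lambda>0}\frac{u+\ell\log\cosh\lambda}{\lambda}.\tag{3}$$
Hence $\Psi_\ell$ is concave and nondecreasing, with $\Psi_\ell(0)=0$. From $y^2/2\le I(y)\le y^2$,
$$\min\{\ell,\sqrt{\ell u}\}\le\Psi_\ell(u)\le\min\{\ell,\sqrt{2\ell u}\}.\tag{4}$$

**Lemma B.1 (Upper bound on the stopping value).** If $s>\ell$ and $0<\gamma\le1$, then for every integer $t\ge0$,
$$D_t\le(1+3\sqrt\gamma)\,\Psi_\ell(u_0)\Big\{\mathbb P(K>t)+\frac{9+\log(2/\gamma)}{u_0}\Big\}.$$

**Proof.** Let $W_k$ be the sum of the $\eta_i$ with $\max(t,k-\ell)<i\le k$. We must bound $\mathbb EW_K$, and $W_K=0$ when $K\le t$. For $j\ge0$, set
$$w=\lceil\gamma\ell\rceil,\qquad k_j=t+1+jw,\qquad p_j=\mathbb P(k_j\le K<k_{j+1}).$$

For $k_j\le k<k_{j+1}$, we have $W_k\le W_{k_j}+M_j+M_j'$. Here $M_j$ is the largest partial sum of the signs entering the window over this range. Likewise, $M_j'$ is the largest partial sum of the negated signs leaving it. Empty sums are included.

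Each is the maximum of a simple random walk with at most $w-1$ steps. By reflection, its moment generating function at $\lambda>0$ is at most $2\cosh^{w-1}\lambda$. That of $W_{k_j}$ is at most $\cosh^\ell\lambda$.

Suppose $\mathbb Ee^{\lambda\xi}\le2\cosh^v\lambda$ for all $\lambda>0$, and $F$ is an event of probability $p>0$. Jensen's inequality and (3) give $\mathbb E[\xi\mid F]\le\Psi_v(\log(2/p))$. Also, (4) gives $\Psi_{w-1}\le\sqrt{2\gamma}\,\Psi_\ell$. Therefore
$$\begin{aligned}\mathbb EW_K&\le(1+3\sqrt\gamma)\sum_jp_j\Psi_\ell\big(\log(2/p_j)\big)\\&\le(1+3\sqrt\gamma)\,\Psi_\ell(u_0)\Big\{\mathbb P(K>t)+\frac1{u_0}\sum_jp_j\log_+\frac{2\ell}{sp_j}\Big\}.\end{aligned}$$
The second line uses $\Psi_\ell(u)\le\Psi_\ell(u_0)\max(1,u/u_0)$.

Put $z_j=(k_j-\mathbb EK)/s$ and $q_j=(w/s)/(1+z_j^2)$. Since $w\le s$, comparison with an integral gives $\sum_jq_j\le5$. Minkowski's inequality gives $\sum_jp_jz_j^2\le(1+w/s)^2\le4$. Finally,
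$$\log_+\frac{2\ell}{sp_j}=\log_+\Big(\frac{q_j}{p_j}\cdot\frac{2\ell}{w}\cdot(1+z_j^2)\Big)\le\frac{q_j}{p_j}+\log\frac2\gamma+z_j^2 .$$
Multiply by $p_j$ and sum. ∎

Under Assumption 3, taking $\gamma=u_0^{-2}$ yields, uniformly in $t$,
$$D_t/m\le\Delta\,\{\mathbb P(K>t)+o(1)\}.\tag{5}$$

**Lemma B.2 (A bounded tilt).** Let $\eta$ be uniform on $\{-1,1\}^\ell$. For large $u$, there is a permutation-invariant function $\rho$ with $0\le\rho\le e^u$, $\mathbb E\rho(\eta)=1$ and
$$\ell\,\mathbb E[\eta_1\rho(\eta)]\ge(1-o(1))\Psi_\ell(u).$$
The $o(1)$ tends to zero as $u\to\infty$, uniformly in $\ell$.

**Proof.** Fix $\gamma\in(0,1)$ and let $y=(1-\gamma)\Psi_\ell(u)/\ell$. Convexity gives $\ell I(y)\le(1-\gamma)u$. Let $\mathbb Q$ have density $G=\prod_i(1+y\eta_i)$.

Under $\mathbb Q$, the variable $\log G$ has mean $\ell I(y)$ and variance
$$\ell(1-y^2)\operatorname{artanh}^2y\le\ell y^2\le2u.$$
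For large $u$, Chebyshev's inequality gives
$$p:=\mathbb Q(G>e^u/2)\le\frac{2u}{(\gamma u-\log2)^2}.$$

Take $\rho=G\mathbf 1\{G\le e^u/2\}+p$. It has mean one and is at most $e^u$. Under $\mathbb Q$, the sum $S=\sum_i\eta_i$ has mean $\ell y$ and variance at most $\ell$. By Cauchy–Schwarz,
$$\mathbb E[S\rho]=\mathbb E_{\mathbb Q}\big[S\,\mathbf 1\{G\le e^u/2\}\big]\ge\ell y(1-p)-\sqrt{\ell p}.$$
For $u\ge1$, (4) gives $\sqrt\ell\le\Psi_\ell(u)$. Let $u\to\infty$ and then $\gamma\downarrow0$. ∎

## C Proof of the Sharp Minimax Error (Theorem 2)

The upper bounds on $\delta$ and $r_n$ follow from (5) and Theorem 1. For the lower bound, we extend Example 1 to blocks of $\ell$ jobs. The construction is reused in Appendix D.

**Step 1: Define the block rule.** Put $c=1-2\kappa$ and $u=u_0-\sqrt{u_0}$. Take $\rho$ from Lemma B.2 and let $x=\mathbb E[\eta_1\rho(\eta)]$. With the convention $0/0=0$, define
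$$h_k=\frac{\nu_k}{\sum_{j\ge0}\nu_{k+j\ell}}.$$

Fix $t\ge\ell$ with $\mathbb P(K>t)>0$. The first $t$ jobs form a *preamble*. During it, the panel stops with the hazards of $\nu$, independently of everything else.

Independently draw a *phase* $\Phi\in\{1,\dots,\ell\}$ with
$$\mathbb P(\Phi=a)=\frac{\sum_{j\ge0}\nu_{t+a+j\ell}}{\mathbb P(K>t)}.$$
Record it in $\ell$ consecutive preamble outcomes, with a single one in position $\Phi$. We require that $\zeta_i=0$ whenever $i+\ell\le t$.

The rule has two further inputs. One is a polarity $\omega\in\{-1,1\}$ determined by the preamble. The other is a sign $\sigma_i$ determined by $R_i$, for each $i>t$. Write $\eta_i=\sigma_i\varepsilon_i$.

After the preamble, the panel can stop only at the *checkpoints* $k=t+\Phi+j\ell$, $j\ge0$. The block of checkpoint $k$ is $B_k=\{k-\ell+1,\dots,k\}$. Call an index $k$ *active* if $k\ge t+\ell$ and $h_k\le ce^{-u}$.

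- At an inactive checkpoint, stop with probability $h_k$.
- At an active checkpoint, stop with probability $h_k\rho(\eta_{B_k})$, which is at most $c$.
- On passing an active checkpoint, set $V=\eta_{B_k}$ with probability $1-h_k$. Otherwise draw $V$ independently with density $\rho$ relative to the uniform law. For $i\in B_k$, set $Z_{i+\ell}=\omega\varepsilon_iV_i$.

All other outcomes after the preamble are fresh fair signs.

**Step 2: Check the panel-size law and overlap.** Given the past, the $\eta_i$ in an active block are independent fair signs. So every checkpoint $k$ has hazard $h_k$. The products of survival probabilities telescope, and $K$ has law $\nu$.

For $i\le t$, the existence of job $i+\ell$ involves no active checkpoint, so $\pi_{i,0}=\pi_{i,1}$. For $i>t$, the phase is determined by $R_i$. Job $i+\ell$ exists exactly when the checkpoint of the block containing $i$ is passed. If that checkpoint is inactive, $\pi_{i,0}=\pi_{i,1}$. If it is active, both lie in $[1-c,1]=[2\kappa,1]$. Thus the system has overlap $\kappa$.

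**Step 3: Compute the effect.** For $i$ in an active block $B_k$,
$$\mathbb E[Z_{i+\ell}\mid R_i,A_i,K>k]=\omega\{(1-h_k)\sigma_i+h_kx\varepsilon_i\}.$$
Hence $\zeta_i=\omega h_kx$. All other lag effects vanish.

The probability that $k$ is a checkpoint and is passed equals $\sum_{j\ge1}\nu_{k+j\ell}$. For constant $\omega$, we obtain $\beta=\omega b_t$, where
$$b_t=\frac{\ell x}{m}\sum_{k\text{ active}}\nu_k(1-h_k).$$

In each residue class modulo $\ell$, consider the first $k$ with $h_k>ce^{-u}$, if there is one. The mass of the class from that index onward is $\nu_k/h_k\le\nu_{\max}e^u/c$. The indices with $h_k>ce^{-u}$ therefore have total mass at most
$$\ell\nu_{\max}e^u/c=s\nu_{\max}e^{-\sqrt{u_0}}/c\to0.$$
Lemma B.2 and concavity give $\ell x\ge(1-o(1))\Psi_\ell(u_0)$. Uniformly in $t$,
$$b_t\ge\Delta\,\{\mathbb P(K\ge t+\ell)-o(1)\}.\tag{6}$$

**Step 4: Show that unrecorded signs conceal the polarity.** Suppose the $\sigma_i$ are independent fair signs that are not recorded. Then each $\eta_i$ is fair and independent of the past and of $\varepsilon_i$. So $K$ and the vectors $\eta_{B_k}$ and $V$ can be generated in advance, independently of the randomness used for decisions.

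Given $\Phi$ and $K$, the active blocks that were passed are independent. On such a block, $\eta_{B_k}$ has density $(1-h_k\rho)/(1-h_k)$. The density of $V$ is therefore
$$(1-h_k)\,\frac{1-h_k\rho}{1-h_k}+h_k\rho=1.$$
Each outcome after the preamble is thus a fair sign, independent of $K$ and of everything recorded before it. The law of the record does not depend on $\omega$.

**Step 5: Conclude.** Take $t=\ell$, so that the preamble only records the phase. Use uniform covariates, $\sigma_i=\operatorname{sign}(X_i-1/2)$ and constant $\omega$.

By Step 4, the two polarities share a masked system. Equation (2) gives $r_n(\mathcal M_\kappa)\ge b_\ell$ for every $n$. Since $\mathbb P(K<2\ell)\le2\ell\nu_{\max}\to0$, (6) gives $b_\ell\ge(1-o(1))\Delta$. Letting $n\to\infty$ in $b_\ell\le\delta+e_n$ then shows that $\delta/\Delta\to1$.

Finally, suppose decisions follow a rule based on earlier decisions and outcomes. The sign $\sigma_i$ is still independent of the past and of $A_i$, so $\eta_i$ is too. The law of $K$ and Steps 3 and 4 are unchanged. Positivity holds because assignment probabilities lie in $(0,1)$, and $\pi_{i,0},\pi_{i,1}$ vanish only together. The recoding in Lemma 2 preserves the rule because the rule ignores covariates. The same lower bound follows. ∎

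## D Proof of the Bound on the Number of Panels (Theorem 3)

The assumptions imply $n\to\infty$. By (4), $m\Delta\ge1$ eventually, and so $e_n=o(\Delta)$.

**Step 1: Upper bound.** Let $t=\lfloor(1-\gamma)\tau\rfloor$. Estimate $\sum_{k>t}\theta_k$ by $\mathbb E_nU_t$. By Lemma 1 and (5), this contributes at most
$$\Delta\,\{\mathbb P(K>(1-\gamma)\tau)+o(1)\}$$
to the error for $\beta$.

For $k\le t$, the history $R_k$ takes at most $N_k=(4d)^k$ values. Write $p(r)=\mathbb P(R_k=r,K\ge k+\ell)$, so that
$$\theta_k=\sum_rp(r)\,\frac{\mu_{k,1}(r)-\mu_{k,0}(r)}2.$$
Substitute empirical frequencies and means, using zero for an empty mean.

The count $C$ behind $\hat\mu_{k,a}(r)$ is binomial with success probability at least $\kappa p(r)$. The mean squared error of $\hat\mu_{k,a}(r)$ is therefore at most
$$\mathbb E\frac2{C+1}\le\frac2{n\kappa p(r)}.$$
Also, $\mathbb E|\hat p(r)-p(r)|\le\sqrt{p(r)/n}$. Cauchy–Schwarz gives
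$$\mathbb E|\hat\theta_k-\theta_k|\le\big(1+\sqrt{2/\kappa}\big)\sqrt{N_k/n}.$$
The sum over $k\le t$ is $O(n^{-\gamma/2})=o(m\Delta)$. This proves the upper bound.

**Step 2: Choose cancelling weights.** For the lower bound, we attach the signs $\sigma_i$ to a panel's early history. Panels with the same early history could reveal the polarity. The following weights cancel that information.

Fix an integer $J>1/\gamma$ and a power of two $L\ge2$. Define $w_0,\dots,w_{J-1}$ by
$$\sum_{g=0}^{J-1}w_gy^g=\prod_{q=1}^{J-1}\frac{y-L^{-q}}{1-L^{-q}}.$$
These are Richardson extrapolation weights. They satisfy
$$\sum_gw_g=1,\qquad \sum_gw_g(L^g)^{-q}=0\quad(1\le q\le J-1).\tag{7}$$
Their signs alternate, so
$$\|w\|_1=\prod_{q=1}^{J-1}\frac{1+L^{-q}}{1-L^{-q}},$$
which tends to one as $L\to\infty$.

**Step 3: Construct two priors.** Let
$$t_1=\lceil(1+\gamma)\tau\rceil,\qquad N=(4d)^{t_1}\ge n^{1+\gamma},\qquad Q=L^{J-1},\qquad t=t_1+\ell+\log_2Q.$$
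Since $\ell\nu_{\max}\to0$ and $Q$ is fixed,
$$\mathbb P(K\ge t+\ell)\ge\mathbb P(K>(1+\gamma)\tau)-o(1).\tag{8}$$
We may therefore assume $\mathbb P(K>t)>0$, as the lower bound is otherwise trivial.

Use the block rule with a preamble in three parts.

1. The first $t_1$ jobs have independent, uniformly distributed records $(X_k,A_k,Y_k)$. They form a *prefix* $z$, uniform on $N$ values.
2. The next $\ell$ outcomes record the phase.
3. The last $\log_2Q$ outcomes record a *label*, drawn uniformly from a set $\mathcal L_z\subseteq\{1,\dots,Q\}$.

Covariates are constant after the prefix. The polarity $\omega_z$ depends on the prefix. The sequence $(\sigma_i)_{i>t}$ depends on the prefix and the label.

The only preamble outcomes that depend on decisions are the label bits. These occur more than $\ell$ jobs after the decisions on which they depend. Hence $\zeta_i=0$ for $i+\ell\le t$, as required.

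Prefix and label may be drawn in advance, and $K$ has law $\nu$ given both. By Appendix C, each such system belongs to $\mathcal M_{\kappa,d}$ and has
$$\beta=\frac{b_t}N\sum_z\omega_z.$$

Define priors $\Pi_+$ and $\Pi_-$ by making the following choices independently for each $z$.

- Draw $g$ with probability $|w_g|/\|w\|_1$.
- Let $\mathcal L_z$ be a uniformly random set of $L^g$ labels.
- Give every label its own sequence of independent fair signs.
- Under $\Pi_\pm$, set $\omega_z=\pm\operatorname{sign}(w_g)$.

Under $\Pi_\pm$, the effect $\beta$ has mean $\pm b_t/\|w\|_1$ and standard deviation at most $b_t/\sqrt N$.

**Step 4: Compare the two mixtures.** Reveal every panel's prefix and label, even if the panel ends during the preamble. This can only help the analyst.

The prefixes have the same law under both priors. Some prefix occurs more than $J$ times with probability at most
$$n^{J+1}/N^J\le n^{1-\gamma J}.$$
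Condition on prefixes for which this does not happen. Groups of panels with different prefixes are then independent. Consider one group, of size $j\le J$.

Given $g$, put $r=L^g$. A specified sequence of $j$ labels with $v$ distinct values has probability
$$F(r)=\frac{r(r-1)\cdots(r-v+1)}{Q(Q-1)\cdots(Q-v+1)}\;r^{-j}.$$
Given those labels and the polarity, average over the signs. The group's remaining data then have a law $M_+$ or $M_-$, according to the polarity, which does not depend on $g$. On this label sequence, the two mixtures differ by
$$\frac1{\|w\|_1}\Big(\sum_gw_gF(L^g)\Big)(M_+-M_-).$$

If $v=j$, the panels use independent sign sequences. Step 4 of Appendix C then gives $M_+=M_-$.

If $v<j$, the numerator of $F(r)$ is a polynomial of degree $v$ with no constant term. So $F(r)$ is a linear combination of the powers $r^{-q}$ with $1\le q\le j-1$, and the sum vanishes by (7).

The conditional laws agree in both cases. The two mixtures are therefore within $n^{1-\gamma J}$ in total variation.

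**Step 5: Conclude.** Average the error of any estimator over the two priors. Replacing $\beta$ by its prior mean costs at most $b_t/\sqrt N$. The triangle inequality on the common part of the two mixtures gives
$$r_n(\mathcal M_{\kappa,d})\ge b_t\Big\{\frac{1-n^{1-\gamma J}}{\|w\|_1}-\frac1{\sqrt N}\Big\}.$$
By (6) and (8),
$$\frac{r_n(\mathcal M_{\kappa,d})}{\Delta}\ge\frac{\mathbb P(K>(1+\gamma)\tau)}{\|w\|_1}-o(1).$$
This holds for every fixed $L$. Letting $L\to\infty$ completes the proof. ∎
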